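# Spectral Reversibility and Classification of Effectively Symmetric Schemes on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversible adjoints train neural differential equations in constant memory by running the solver backwards, so their accuracy depends on how well $\Phi_{-h}\circ\Phi_h$ restores the initial state. Shmelev, Thompson and Salvi showed by computer algebra that two explicit families of schemes on homogeneous spaces, with three and four stages, restore it with errors $O(h^6)$ and $O(h^8)$ as $h\to0$. We strengthen this theorem in two ways. First, we remove the small-step limit. At any fixed step size, an explicit two-register scheme with $s$ stages has forward error $O(s^{-2})$ and restores the initial state with error $O(\rho^{-2s})$, provided the problem is analytic along the Bernstein ellipse of parameter $\rho$. The rate is sharp for this scheme. Second, we determine all explicit $s$-stage Runge–Kutta schemes with the greatest possible order of recovery, $2s-1$. They form finitely many one-parameter families, given in closed form, and all of them have a Williamson $2N$ realisation. The schemes retain these properties on every homogeneous space and on every Riemannian manifold.

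## 1 Introduction

Training a neural ODE or SDE means differentiating through a numerical solver. Storing the forward trajectory takes memory proportional to the number of steps. The *reversible adjoint* avoids this by regenerating each state from its successor. For a one-step method $\Phi_h$, the quality of the regenerated state is measured by the *recovery error* $\Phi_{-h}(\Phi_h(y))-y$.

No consistent explicit Runge–Kutta scheme makes this error vanish identically. The *Explicit and Effectively Symmetric (EES)* schemes of [2] make it vanish to high order. Shmelev, Thompson and Salvi [1] observed that the families $\mathrm{EES}(2,5;x)$ and $\mathrm{EES}(2,7;x)$ can be written in Williamson's $2N$ form. This allowed them to lift both families to homogeneous spaces, and their main theorem states that the lifts still recover the initial state to orders 5 and 7.

That theorem describes the limit $h\to0$ and gives no control at a prescribed step size. Its proof is a symbolic calculation for each family, which leaves open which other schemes behave in this way and why the $2N$ form appears. We address these points through three contributions.

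1. **Reversibility at any step size.** One step of a closed-form $s$-stage scheme can cover an arbitrary time interval. Its recovery error decays faster than any power of $s$ for smooth problems, and at the sharp rate $\rho^{-2s}$ for analytic ones (Theorem 3.2). For the same total number $s$ of evaluations, the theorem of [1] gives $O(s^{-5})$ and $O(s^{-7})$.
2. **A complete classification.** For every $s$, we list all explicit $s$-stage Runge–Kutta schemes with maximal order of recovery. Maximality forces the $2N$ form, and all the lifts keep their orders (Theorem 3.1). The theorem of [1] is contained in the cases $s=3,4$.
3. **General manifolds and SDEs.** The proofs need no group action, so they cover general Riemannian manifolds, which [1] lists as a limitation. For Brownian drivers on compact manifolds we also bound the reconstruction error over a whole trajectory (Corollary 3.4).

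Section 2 reviews earlier work. Section 3 defines the schemes and states the results, Section 4 works through exact examples, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Preliminaries

**Existing reversible solvers.** The asynchronous leapfrog method [4], Reversible Heun [5] and the McCallum–Foster methods [6] are explicit and exactly reversible. They carry an auxiliary state from step to step, at a cost in stability. Approximate symmetry of one-step methods goes back to [10]. Projecting a method from a doubled state space can produce structural errors of twice the order of the local error [11, 12], and we use a doubling argument of this kind in Appendix C.

**EES schemes.** A scheme has *order* $n$ if its local error is $O(h^{n+1})$, and *antisymmetric order* $m$ if its recovery error is $O(h^{m+1})$. For a Runge–Kutta tableau these conditions refer to all smooth vector fields in all dimensions. All tableaux below are real and consistent. An explicit scheme with both properties is an $\mathrm{EES}(n,m)$ scheme. The three-stage family $\mathrm{EES}(2,5;x)$ and the four-stage family $\mathrm{EES}(2,7;x)$ were found in [2], and they are also the ones used in the later work [3].

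**The commutator-free lift.** Let a Lie group with Lie algebra $\mathfrak g$ act transitively on $\mathcal M$ by $\Lambda$, and let $\xi:\mathcal M\to\mathfrak g$ generate the vector field. Bazavov [8] lifts a Williamson $2N$ scheme [7] with coefficients $(A_l,B_l)_{l=1}^s$ to
$$\delta_l=A_l\delta_{l-1}+h\,\xi(Y_{l-1}),\qquad Y_l=\Lambda(\exp(B_l\delta_l),Y_{l-1}).$$
He has recently proved that this lift preserves the classical order of every $2N$ scheme [9]. Our proofs do not use that result. The theorem we improve is the following.

**Theorem 2.1** ([1, Theorem 3.2]). *On any homogeneous space and for any admissible $x$, the lifts $\mathrm{CF\text{-}EES}(2,5;x)$ and $\mathrm{CF\text{-}EES}(2,7;x)$ have order 2. Their antisymmetric orders are 5 and 7 respectively.*

## 3 Maximal EES Schemes on Manifolds

This section introduces a common setting for the spaces of interest, and then states the classification and the fixed-step theorem.

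**The geometric setting.** Let $\Omega\subset\mathbb R^D$ be open and let $V$ be a finite-dimensional vector space. For $y\in\Omega$, let $P(y):V\to\mathbb R^D$ be linear, let $Q(y):V\times V\to V$ be bilinear, and let $\xi(y)\in V$, all depending smoothly on $y$. We integrate
$$\dot y=F(y):=P(y)\xi(y).\tag{1}$$
Let $\Gamma_\tau$ be the local flow of
$$\dot y=P(y)v,\qquad \dot v=Q(y)(v,v).\tag{2}$$
Given Williamson coefficients, put $Y_0=y$, $\delta_0=0$ and
$$(Y_l,\delta_l)=\Gamma_{B_l}\big(Y_{l-1},\,A_l\delta_{l-1}+h\,\xi(Y_{l-1})\big),\quad l=1,\dots,s,\qquad \Phi_h(y)=Y_s.\tag{3}$$
A step uses two registers, $s$ evaluations of $\xi$ and $s$ applications of $\Gamma$. There are three main cases.

- *Euclidean space.* With $P=I$ and $Q=0$, (3) is a Runge–Kutta scheme in $2N$ form.
- *Homogeneous spaces.* Take $V=\mathfrak g$ and $Q=0$, and let $P(y)v$ be the fundamental vector field of $v$ at $y$. Then (3) is Bazavov's lift.
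- *Manifolds with a connection.* Take $P=I$, and let $\ddot y=Q(y)(\dot y,\dot y)$ be the geodesic equation. Each stage follows one geodesic and keeps its final velocity.

In the last two cases we embed $\mathcal M$ in $\mathbb R^D$ and extend the coefficients to a tubular neighbourhood $\Omega$. The iterates stay in $\mathcal M\times\mathfrak g$ or $T\mathcal M$, so they do not depend on the extension.

**The family.** Fix $s\ge2$ and an integer $1\le q<s$ coprime to $2s$. For $|\phi|<\pi/2$ put
$$\eta=\frac{q\pi}{2s},\qquad \sigma_k=\sin(\phi+k\eta),\qquad \theta_j=\phi+2j\eta,\qquad c_j=\frac12\Big(1-\frac{\cos\theta_j}{\cos\phi}\Big).\tag{4}$$
We call $(q,\phi)$ *admissible* if $\sigma_1,\dots,\sigma_{2s-2}$ are all nonzero. Set $w_0=1$, $A_1=0$, $B_1=c_1$ and, for $1\le j\le s-1$,
$$w_j=\frac{1+\tan\phi\cot\theta_j}{2}=\frac{\sigma_j\sigma_{j+s}}{\sigma_s\sigma_{2j}},\qquad A_{j+1}=\frac{w_j-1}{w_{j-1}},\qquad B_{j+1}=\frac{c_{j+1}-c_j}{w_j}.\tag{5}$$
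Here $c_{j+1}-c_j=\sigma_{2j+1}\sin\eta/\cos\phi$, and in $B_s$ we cancel the common factor $\sigma_{2s-1}$. The coefficients are then finite and continuous on the set of admissible $\phi$. We call the Euclidean scheme $\mathrm{EES}(2,2s-1;q,\phi)$ and the general scheme (3) $\mathrm{CF\text{-}EES}(2,2s-1;q,\phi)$.

**Classification.** Call an explicit $s$-stage Runge–Kutta scheme *maximal* if it has antisymmetric order $2s-1$.

**Theorem 3.1.** *Let $s\ge2$.*

*(i) No explicit $s$-stage Runge–Kutta scheme has antisymmetric order $2s$. Such a scheme is maximal if and only if it equals $\mathrm{EES}(2,2s-1;q,\phi)$ for an admissible pair $(q,\phi)$, and this pair is unique. In particular, every maximal scheme is Williamson $2N$.*

*(ii) For every admissible pair and all smooth $P,Q,\xi$, the scheme $\mathrm{CF\text{-}EES}(2,2s-1;q,\phi)$ has order 2 and antisymmetric order $2s-1$.*

The number of families is half of Euler's totient of $2s$. Thus there is one family for $s=3$ and there are two for $s=4$, in agreement with the two signs of $\sqrt2$ in [2]. A tableau with nonzero $B_l$ determines its Williamson coefficients, so Theorem 3.1 contains Theorem 2.1.

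Part (ii) is proved in Appendix A by viewing a forward and a backward step as one turn around a circle. Part (i) is proved in Appendix B. There a condition on a Newton basis forces a three-term recurrence on the nodes, a mechanism that also occurs in Terwilliger's study of double lowering operators [17].

*Remark.* Explicit commutator-free, Crouch–Grossman and Munthe-Kaas methods reduce to Runge–Kutta schemes on $\mathbb R^D$. If such a method has $s$ stages and antisymmetric order $2s-1$ on every homogeneous space, its underlying tableau is therefore on our list.

**Reversibility at a fixed step size.** The *Chebyshev scheme* $\Phi^{(s)}_h$ is the member $q=1$, $\phi=0$. With $\eta=\pi/(2s)$, its coefficients are
$$A=(0,-\tfrac12,-1,\dots,-1),\qquad B_1=\sin^2\eta,\qquad B_l=2\sin\eta\,\sin((2l-1)\eta)\quad(l\ge2).$$
For $\rho>1$, let $\mathcal E_\rho=\{\frac h2(1-\cos\theta):|\operatorname{Im}\theta|\le\log\rho\}$. This is the closed region bounded by the Bernstein ellipse with foci $0$ and $h$.

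**Theorem 3.2.** *Let $h>0$ be arbitrary, and let $\bar y:[0,h]\to\Omega$ solve (1) with $\bar y(0)=y$. For all large $s$, the recovery error $D_s=\Phi^{(s)}_{-h}(\Phi^{(s)}_h(y))-y$ is defined, and the following hold as $s\to\infty$.*

*(i) $\Phi_h^{(s)}(y)=\bar y(h)+O(s^{-2})$.*

*(ii) $D_s=O(s^{-\nu})$ for every $\nu$.*

*(iii) Suppose that $P,Q,\xi$ extend holomorphically from a neighbourhood of $\bar y([0,h])$ to an open set $\Omega_{\mathbb C}\subset\mathbb C^D$. Suppose also that $\bar y$ extends to a holomorphic map from a neighbourhood of $\mathcal E_\rho$ into $\Omega_{\mathbb C}$. Then $D_s=O(\rho^{-2s})$.*

*(iv) For every $\rho_0>1$ there is a problem that satisfies the hypotheses of (iii) for all $\rho<\rho_0$ and has $|D_s|\sim\pi^2\rho_0^{-2s}$.*

For real-analytic data the hypotheses of (iii) hold for some $\rho>1$. On a manifold one uses an analytic embedding [19]. The rate $\rho^{-2s}$ is that of $s$-point Gauss quadrature. Parts (i)–(iii) are proved in Appendix C, and part (iv) in Section 4.

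*Remark.* The Chebyshev scheme consists of $s-1$ asynchronous leapfrog steps [4] of unequal length, after which the velocity is discarded. Its nodes $c_j=\sin^2(j\pi/2s)$ are the pulse times of Uhrig's dynamical decoupling sequence in quantum control [13]. The order of that sequence was established in [14], and bounds for bounded linear generators in [15]. Our Lemma C.1 is a nonlinear counterpart at fixed total time, in the spirit of Neishtadt's exponentially accurate averaging [16].

**Stability.** The classification also determines the stability function.

**Proposition 3.3.** *The stability function of $\mathrm{EES}(2,2s-1;q,\phi)$ is independent of $\phi$ and satisfies*
$$R(z)=\sum_{k=0}^s z^k\prod_{j=1}^k\frac{\sin\eta\,\cos((j-1)\eta)}{\sin j\eta},\qquad R(z)R(-z)=1+(-1)^s(z\sin\eta)^{2s}.$$
*If $q=1$, then $|R(z)|<1$ for $-1/\sin\eta\le z<0$. This interval contains $[-2s/\pi,0)$.*

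For $q=1$, $R$ is the Butterworth polynomial [18] in the variable $z\sin\eta$. The real stability interval per evaluation stays bounded below as $s$ grows.

**SDEs.** Consider $\mathrm dy=\sum_{i=0}^dP(y)\xi_i(y)\circ\mathrm dX^i$ with $X=(t,W)$ and $W$ a Brownian motion. As in [1], let $\Phi_x$ denote (3) with $h\xi$ replaced by $\sum_ix^i\xi_i$. Let $\Delta_n$ be the increments of $X$ on a grid of mesh $h=T/N$. Define the forward and reconstructed paths by
$$y_{n+1}=\Phi_{\Delta_n}(y_n),\qquad \tilde y_N=y_N,\qquad \tilde y_n=\Phi_{-\Delta_n}(\tilde y_{n+1}).$$

**Corollary 3.4.** *Let $\mathcal M$ be a compact homogeneous space or a closed Riemannian manifold, and let the $\xi_i$ be smooth. For each scheme $\mathrm{CF\text{-}EES}(2,2s-1;q,\phi)$ and each $p<\infty$,*
$$\max_{0\le n\le N}\|\tilde y_n-y_n\|_{L^p}=O(h^{s-1}).$$

For $s=3,4$ these are the Brownian rates observed numerically in [1]. The proof is in Appendix D.

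## 4 Examples

**Small stage numbers.** The family $\mathrm{EES}(2,5;x)$ corresponds to $s=3$, $q=1$ and $\tan\phi=\sqrt3\,x/(1-x)$. At $x=1/10$, (5) gives
$$(w_1,w_2)=(\tfrac8{15},\tfrac5{12}),\qquad A=(0,-\tfrac7{15},-\tfrac{35}{32}),\qquad B=(\tfrac13,\tfrac{15}{16},\tfrac25),$$
which are the coefficients in [1]. The four-stage scheme used there has $q=1$ and $\tan\phi=(\sqrt2-1)/3$. The five-stage Chebyshev scheme, of antisymmetric order 9, is
$$A=(0,-\tfrac12,-1,-1,-1),\qquad B=\Big(\tfrac{3-\sqrt5}8,\ \tfrac12,\ \tfrac{\sqrt5-1}2,\ \tfrac12,\ \tfrac{3-\sqrt5}4\Big).$$

**A stiff linear drift.** Integrate $\dot y=-20y$ over $[0,1]$ and back, with 60 evaluations in each direction and $q=1$. With $n=60/s$ steps, the relative reconstruction error in exact arithmetic is $|(R(z)R(-z))^n-1|$ at $z=20/n$. Proposition 3.3 gives the following values.

| Scheme | Evaluations per step | Step size | Reconstruction error |
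|---|---|---|---|
| $\mathrm{EES}(2,5)$ | 3 | $1/20$ | $2.7\times10^{-1}$ |
| $\mathrm{EES}(2,7)$ | 4 | $1/15$ | $7.1\times10^{-2}$ |
| $\mathrm{EES}(2,19)$ | 10 | $1/6$ | $1.3\times10^{-5}$ |
| $\mathrm{EES}(2,39)$ | 20 | $1/3$ | $1.7\times10^{-11}$ |

**A problem attaining the rate.** We prove Theorem 3.2(iv). Put $\beta=(\rho_0+\rho_0^{-1})/2$ and $g(t)=1/(\beta-1+2t)$. Take $h=1$ and the Euclidean system
$$\dot y^1=1,\qquad \dot y^2=g(y^1),\qquad \dot y^3=g(y^1)\,y^2,\qquad y(0)=0.$$
The only pole of $g$ lies on $\partial\mathcal E_{\rho_0}$, so the hypotheses of (iii) hold for all $\rho<\rho_0$.

By (15) below, the scheme starts from $v=F(y)$ and applies
$$(y,v)\mapsto\big(y+2\mu_jF(y+\mu_jv),\ 2F(y+\mu_jv)-v\big),\qquad \mu_j=\tfrac12\tan\eta\,\sin2j\eta,$$
for $j=1,\dots,s-1$. The $j$th of these evaluations has $y^1=c_j$. The final value of $v^2$ therefore differs from $g(1)$ by $\pm\Sigma$, where
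$$\Sigma=\sum_{j=0}^{2s-1}(-1)^jg(c_j)=\frac{4s}{\sqrt{\beta^2-1}\,(\rho_0^s-\rho_0^{-s})}.$$
The last equality follows from $(\beta-\cos\theta)^{-1}=(\beta^2-1)^{-1/2}\sum_{k\in\mathbb Z}\rho_0^{-|k|}e^{\mathrm ik\theta}$, since only the odd multiples of $s$ survive the alternating sum.

Started from the final velocity, the backward step would retrace the forward step exactly. Resetting $v^2$ to $g(1)$ changes the stage value of $y^2$ at the node $c_j$ by $\pm(-1)^j\mu_j\Sigma$, with one overall sign. Resetting $v^3$ does not affect the output. As $\mu_0=0$, the first two coordinates are recovered exactly, and the third gives
$$|D_s|=\Sigma\,\Big|\sum_{j=0}^{2s-1}(-1)^j\mu_j^2\,g(c_j)\Big|.$$
Now $\sin^2\theta/(\beta-\cos\theta)=(1-\beta^2)/(\beta-\cos\theta)+\beta+\cos\theta$, and the alternating sum of $\beta+\cos\theta$ vanishes for $s\ge2$. Hence
$$|D_s|=\tfrac14(\beta^2-1)\,\Sigma^2\tan^2\eta=\left(\frac{2s\tan(\pi/2s)}{\rho_0^s-\rho_0^{-s}}\right)^2\sim\pi^2\rho_0^{-2s}.\qquad\square$$

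## 5 Conclusions, limitations and future work

The two families of [1] belong to a complete list of maximal schemes, all of which are $2N$ and extend to homogeneous spaces and Riemannian manifolds. For analytic problems, the Chebyshev members reach a recovery tolerance $\varepsilon$ with $O(\log(1/\varepsilon))$ stages at any fixed step size.

**Limitations.** The constants in Theorem 3.2 depend on the problem and on $h$. Part (iv) shows sharpness for the Chebyshev scheme and is not a lower bound over all explicit methods. All results assume exact arithmetic. Rounding errors can excite the leapfrog instability inside a long stiff step, which may limit the useful step size. For SDEs the extra stages improve reconstruction, but we claim no gain in strong order. We report no training experiments.

**Future directions.** It would be useful to know whether any explicit schemes beat the rate $\rho^{-2s}$ on the whole class in Theorem 3.2(iii), and which $\phi$ minimises the forward error for a given $s$.

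## References

[1] D. Shmelev, L. Thompson, C. Salvi. Explicit and effectively symmetric schemes for neural SDEs on Lie groups. arXiv:2509.20599.

[2] D. Shmelev, K. Ebrahimi-Fard, N. Tapia, C. Salvi. Explicit and effectively symmetric Runge–Kutta methods. arXiv:2507.21006.

[3] B. Barancikova, D. Shmelev, C. Salvi. Stable and near-reversible diffusion ODE solvers for image editing. arXiv:2605.16399.

[4] U. Mutze. An asynchronous leapfrog method II. arXiv:1311.6602.

[5] P. Kidger, J. Foster, X. Li, T. Lyons. Efficient and accurate gradients for neural SDEs. NeurIPS, 2021.

[6] S. McCallum, J. Foster. Efficient, accurate and stable gradients for neural ODEs. Preprint, 2024.

[7] J. H. Williamson. Low-storage Runge–Kutta schemes. J. Comput. Phys. 35 (1980).

[8] A. Bazavov. Commutator-free Lie group methods with minimum storage requirements and reuse of exponentials. arXiv:2007.04225.

[9] A. Bazavov. 2N-storage Runge–Kutta methods: Relation to commutator-free Lie group methods at any order. arXiv:2612.41414.

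[10] P. Chartier, E. Lapôtre. Reversible B-series. INRIA report, 1998.

[11] R. I. McLachlan. Runge–Kutta methods determined from extended phase space methods for Hamiltonian systems. Preprint, 2023.

[12] S. Blanes, A. Escorihuela-Tomàs. D-splitting methods: 2N-storage embedded explicit pseudo-geometric Runge–Kutta methods using splitting methods. arXiv:2604.03457.

[13] G. S. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. Phys. Rev. Lett. 98 (2007).

[14] W. Yang, R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. Phys. Rev. Lett. 101 (2008).

[15] G. S. Uhrig, D. A. Lidar. Rigorous bounds for optimal dynamical decoupling. Phys. Rev. A 82 (2010).

[16] A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. J. Appl. Math. Mech. 48 (1984).

[17] P. Terwilliger. Double lowering operators on polynomials. arXiv:2003.09666.

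[18] S. Butterworth. On the theory of filter amplifiers. Wireless Engineer 7 (1930).

[19] H. Grauert. On Levi's problem and the imbedding of real-analytic manifolds. Ann. of Math. 68 (1958).

## Appendix A. Order and reversibility of CF-EES

We prove Theorem 3.1(ii). Call $\phi$ *generic* if $\phi\notin\frac{\pi}{2s}\mathbb Z$. Then $\sigma_k\neq0$ and $\cos(\phi+k\eta)\ne0$ for every integer $k$. Generic phases are dense, and the Taylor coefficients in $h$ of (3) depend continuously on $(A_l,B_l)$. It therefore suffices to treat generic $\phi$.

### A.1 A normalised form

System (2) is homogeneous: if $\Gamma_{\lambda\tau}(y,v)=(y',v')$, then $\Gamma_\tau(y,\lambda v)=(y',\lambda v')$. Write the second register as $hw_jv$ between the evaluations at $Y_j$ and $Y_{j+1}$. By (5), the scheme becomes
$$w_jv_j^++(1-w_j)v_j^-=\xi(Y_j),\qquad (Y_{j+1},v_{j+1}^-)=\Gamma_{h(c_{j+1}-c_j)}(Y_j,v_j^+).\tag{6}$$
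This holds whenever all $w_j$ are nonzero, which includes $\phi=0$. Since $w_0=1$, no value of $v_0^-$ is needed.

By induction, $v_j^+=\xi(y)+O(h)$ and $Y_j=y+hc_jF(y)+O(h^2)$. Thus the nodes of the scheme are the $c_j$, and it is consistent because $c_s=1$. By continuity, both facts hold for all admissible $\phi$.

For generic $\phi$, put $w(\theta)=\frac12(1+\tan\phi\cot\theta)$ and $w_j=w(\theta_j)$ for all $j$. Since $q$ is odd, $w_{j+s}=w_j$ and $c_{j+s}=1-c_j$. In particular $w_s=1$, so the velocity is reset at $j=s$. Continuing (6) up to $j=2s-1$ therefore gives
$$Y_{2s}=\Phi_{-h}(\Phi_h(y)).$$

### A.2 A periodic approximate solution

Put $\kappa=\sin\eta/(2\cos\phi)$, so that $c_{j+1}-c_j=2\kappa\sin(\theta_j+\eta)$. Consider
$$Z(\theta)=(y,\xi(y))+\sum_{k=1}^{2s-1}h^k\big(\alpha_k(\theta),\beta_k(\theta)\big),$$
where $\alpha_k,\beta_k$ are cosine polynomials of degree at most $k$. Define
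$$(\mathsf y,\mathsf v)(\theta)=\Gamma_{-\kappa h\sin(\theta+\eta)}Z(\theta+\eta).$$
Since $Z$ is even,
$$\Gamma_{h(c_{j+1}-c_j)}\big((\mathsf y,\mathsf v)(\theta_j)\big)=(\mathsf y,\mathsf v)(-\theta_{j+1}).\tag{7}$$

**Lemma A.1.** *The $\alpha_k,\beta_k$ can be chosen so that the following residuals are $O(h^{2s})$:*
$$\mathcal R_0=\mathsf y(\phi)-y,\qquad \mathcal R_1(\theta)=\mathsf y(\theta)-\mathsf y(-\theta),$$
$$\mathcal R_2(\theta)=w(\theta)\mathsf v(\theta)+w(-\theta)\mathsf v(-\theta)-\tfrac12\big[\xi(\mathsf y(\theta))+\xi(\mathsf y(-\theta))\big].$$

*Proof.* Call a function of $(h,\theta)$ *graded* if its $h^k$ Taylor coefficient is a trigonometric polynomial of degree at most $k$, for every $k$. Shifts and reflections in $\theta$ preserve this property. So does composition with a smooth map, by Taylor expansion about the $h^0$ term, which is independent of $\theta$. Hence $\mathsf y$ and $\mathsf v$ are graded, and $\mathcal R_1$ is graded and odd.

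The first two terms of $\mathcal R_2$ equal the even part of $\mathsf v$ plus $\tan\phi\cot\theta$ times its odd part. For $j\ge1$, $\cot\theta\sin j\theta$ is a cosine polynomial with leading term $\cos j\theta$. Hence $\mathcal R_2$ is graded and even.

The residuals vanish at $h=0$. Suppose their coefficients below order $k$ vanish, where $1\le k\le2s-1$. The pair $(\alpha_k,\beta_k)$ does not affect these coefficients.

It contributes $\alpha_k(\theta+\eta)-\alpha_k(\theta-\eta)$ to the $h^k$ coefficient of $\mathcal R_1$. This operator acts by
$$\cos j\theta\mapsto-2\sin j\eta\,\sin j\theta .$$
Since $q$ is coprime to $2s$, we have $\sin j\eta\ne0$ for $1\le j\le2s-1$. So the nonconstant part of $\alpha_k$ can be chosen to cancel that coefficient. Its constant term then cancels the $h^k$ coefficient of $\mathcal R_0$.

With $\alpha_k$ fixed, $\beta_k$ contributes $w(\theta)\beta_k(\theta+\eta)+w(-\theta)\beta_k(\theta-\eta)$ to the $h^k$ coefficient of $\mathcal R_2$. This operator acts by
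$$\cos j\theta\mapsto\cos j\eta\cos j\theta-\tan\phi\,\sin j\eta\,\cot\theta\sin j\theta .$$
It is triangular on cosine polynomials of degree at most $k$, with diagonal entries $\cos(\phi+j\eta)/\cos\phi\neq0$. So $\beta_k$ can be chosen to cancel this coefficient too. $\square$

### A.3 Proof of Theorem 3.1(ii)

We claim that $(Y_j,v_j^+)=(\mathsf y,\mathsf v)(\theta_j)+O(h^{2s})$ for $0\le j\le 2s$. For $j=0$ this follows from Lemma A.1, since $w(\phi)=1$ and $w(-\theta)=1-w(\theta)$. If it holds for $j$, then (7) gives
$$(Y_{j+1},v_{j+1}^-)=(\mathsf y,\mathsf v)(-\theta_{j+1})+O(h^{2s}).$$
The bounds on $\mathcal R_1$ and $\mathcal R_2$, together with $w_{j+1}\ne0$, give the claim for $j+1$.

Since $\theta_{2s}=\phi+2q\pi$, periodicity yields $Y_{2s}=\mathsf y(\phi)+O(h^{2s})=y+O(h^{2s})$.

Finally, consistency shows that the local error has the form $h^2C(y)+O(h^3)$. The recovery error is then $2h^2C(y)+O(h^3)$. Hence $C=0$ and the scheme has order 2. $\square$

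## Appendix B. Classification of maximal schemes

We prove Theorem 3.1(i). Its "if" part is the Euclidean case of (ii). Let $(\mathbf A,b)$ be an explicit tableau with stages numbered $0,\dots,s-1$. Its stability function is $R(z)=\sum_kr_kz^k$, where $r_0=r_1=1$, $r_k=b^T\mathbf A^{k-1}\mathbf 1$, and $r_k=0$ for $k>s$.

### B.1 The upper bound

The polynomial $R(z)R(-z)-1$ has degree $2\deg R$, which lies between $2$ and $2s$. It cannot be $O(z^{2s+1})$, so antisymmetric order $2s$ is impossible.

From now on let the scheme be maximal. Then
$$R(z)R(-z)=1+(-1)^sr_s^2z^{2s},\qquad r_s=b_{s-1}a_{s-1,s-2}\cdots a_{1,0}\ne0,\qquad r_2=\tfrac12.\tag{8}$$

### B.2 A Newton basis for the round trip

Put $N=2s$. The map $\Phi_{-h}\circ\Phi_h$ is the $N$-stage scheme with
$$\hat{\mathbf A}=\begin{pmatrix}\mathbf A&0\\ \mathbf 1b^T&-\mathbf A\end{pmatrix},\qquad \hat b=\begin{pmatrix}b\\-b\end{pmatrix}.$$
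Elementary differentials are linearly independent, so its elementary weights vanish on all nonempty trees with fewer than $N$ vertices.

Let $u_k=\hat{\mathbf A}^k\mathbf 1$. By (8), the subdiagonal of $\hat{\mathbf A}$ has no zeros. Thus, for $k<N$, the first nonzero entry of $u_k$ is in position $k$, and $u_0,\dots,u_{N-1}$ is a basis. Also by (8), $\hat b^Tu_k\ne0$ exactly when $k=N-1$. The coefficient of $u_i$ in a vector $v$ is therefore
$$\hat b^T\hat{\mathbf A}^{N-1-i}v\,/\,\hat b^Tu_{N-1}.$$
Take $v$ to be the entrywise product $u_1u_k$. The numerator is then the weight of a tree with $N+1+k-i$ vertices, so it vanishes for $i\ge k+2$. The coefficients with $i<k$ vanish too, because $u_1u_k$ is zero before position $k$.

Put $x=u_0-2u_1$ and $X=\operatorname{diag}(x)$. Then $x_0=1$ and $x_{j+s}=-x_j$. We have shown that $Xu_k$ lies in the span of $u_k$ and $u_{k+1}$. Comparing entries in position $k$ gives numbers $\lambda_{k+1}$ with
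$$Xu_k=x_ku_k+\lambda_{k+1}u_{k+1},\qquad 0\le k\le N-2.\tag{9}$$
Set $\lambda_0=0$.

### B.3 Exchanging the two steps

Let $\Pi$ exchange the two halves of $\mathbb R^N$. Then $\Pi X+X\Pi=0$. With $g(z)=(I-z\mathbf A)^{-1}\mathbf 1$, we have
$$U(z):=\sum_kz^ku_k=(I-z\hat{\mathbf A})^{-1}\mathbf 1=\big(g(z),\,R(z)g(-z)\big).$$
By (8), $\Pi U(z)\equiv R(z)U(-z)$ modulo $z^N$. Hence
$$\Pi u_k=\sum_{i=0}^k(-1)^ir_{k-i}u_i,\qquad k\le N-1.$$
For $0\le i\le k\le N-2$, take the coefficient of $u_i$ in $(\Pi X+X\Pi)u_k=0$. Using (9), we obtain
$$r_{k-i}(x_k+x_i)+r_{k-i+1}(\lambda_{k+1}-\lambda_i)=0.$$
The case $i=k$ gives
$$\lambda_{k+1}=-2(x_0+\dots+x_k).\tag{10}$$
Substituting this back, with $j=k-i$, gives
$$r_j(x_i+x_{i+j})=2r_{j+1}(x_i+\dots+x_{i+j}),\qquad i,j\ge0,\quad i+j\le N-2.\tag{11}$$

### B.4 The nodes

Extend $x$ to $\mathbb Z$ by $x_{j+s}=-x_j$. The case $j=2$ of (11) reads
$$(1-4r_3)(x_i+x_{i+2})=4r_3x_{i+1}.$$
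This holds for all $i\in\mathbb Z$. Indeed, for $s\ge3$ the range $0\le i\le N-4$ covers all residues modulo $s$, and for $s=2$ both sides vanish. Taking $i=-1$ and using $x_0=1$ shows that $4r_3\ne1$.

Thus $x$ is an eigenvector of the operator $x_j\mapsto x_{j-1}+x_{j+1}$ on sequences with $x_{j+s}=-x_j$. This operator is diagonalised by $e^{\mathrm iq\pi j/s}$ with $q$ odd, and its eigenvalues are $2\cos(q\pi/s)$. Since $x$ is real and $x_0=1$, there are an odd $q\in[1,s]$ and $|\phi|<\pi/2$ such that
$$x_j=\frac{\cos(\phi+2j\eta)}{\cos\phi},\qquad\eta=\frac{q\pi}{2s}.\tag{12}$$
If $q=s$ we take $\phi=0$.

Summing the cosines in (11) gives
$$\big[r_j\sin\eta\cos j\eta-r_{j+1}\sin((j+1)\eta)\big]\cos(\phi+(2i+j)\eta)=0.$$
We deduce that
$$r_{j+1}\sin((j+1)\eta)=r_j\sin\eta\cos j\eta\qquad\text{for all }j\ge0.\tag{13}$$
There are three cases.

- If $j\ge s$, both sides vanish, because $\deg R=s$ and $\cos s\eta=0$.
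- If $j<s$ and $q<s$, both $i=0$ and $i=1$ are allowed. The two cosines cannot both vanish, because $\sin2\eta\ne0$.
- If $j<s$ and $q=s$, the cosine is $\pm1$ for even $j$, and both sides of (13) vanish for odd $j$.

### B.5 Coprimality

The least positive integer $L$ with $\sin L\eta=0$ is $L=2s/\gcd(q,2s)$. It is even, since $q$ is odd. Suppose that $\gcd(q,2s)>1$. Then $L\le2s/3$.

Replacing $j$ by $j+L$ multiplies $\sin((j+1)\eta)$ and $\cos j\eta$ by the same sign. So (13) gives $r_{mL+j}=r_{mL}r_j$ for $m\ge0$ and $0\le j<L$. Hence
$$R(z)=S(z^L)\sum_{j<L}r_jz^j,\qquad S(w)=\sum_mr_{mL}w^m.$$
The polynomial $S$ is nonconstant, because $\deg R=s>L$. As $L$ is even, $S(z^L)^2$ divides $R(z)R(-z)$. But the zeros of the polynomial in (8) are simple, a contradiction. Therefore $q$ is coprime to $2s$, and in particular $q<s$.

### B.6 Admissibility and uniqueness

By (9),
$$\prod_{i<k}(X-x_i)\,\mathbf 1=\lambda_1\cdots\lambda_k\,u_k.\tag{14}$$
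The $2s$ angles $\phi+2j\eta$ are distinct modulo $2\pi$, so $x$ takes at least $s$ distinct values. For $1\le k\le s-1$ the left side of (14) is therefore nonzero, and so $\lambda_1\cdots\lambda_k\ne0$. The entry of (14) in position $k$ then shows that $x_k\ne x_0$. By (10) and (12),
$$\lambda_k=-\frac{2\sin k\eta\,\cos(\phi+(k-1)\eta)}{\sin\eta\cos\phi},\qquad x_0-x_k=\frac{2\sigma_k\sin k\eta}{\cos\phi}.$$
Since $\cos(\phi+(k-1)\eta)=\pm\sigma_{s+k-1}$, all of $\sigma_1,\dots,\sigma_{2s-2}$ are nonzero. So $(q,\phi)$ is admissible.

The sequence $x$ determines $(q,\phi)$ by (12). It determines $u_0,\dots,u_{s-1}$ by (10) and (14), and it determines $R$ by (13). The first halves $\mathbf A^k\mathbf 1$ of these vectors form a basis of $\mathbb R^s$. Together with $\mathbf A^s=0$ they determine $\mathbf A$, and the equations $b^T\mathbf A^k\mathbf 1=r_{k+1}$ determine $b$.

A maximal scheme is thus determined by its nodes. By Appendix A, $\mathrm{EES}(2,2s-1;q,\phi)$ is maximal and has the same nodes $(1-x_j)/2$. The two schemes coincide. $\square$

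### B.7 Proof of Proposition 3.3

The formula for $R$ follows from (13). Since $|\cos((j-1)\eta)|=|\sin((s-j+1)\eta)|$, it gives $|r_s|=\sin^s\eta$. Then (8) gives the formula for $R(z)R(-z)$.

If $q=1$, all coefficients of $R$ are positive. For $0<t\sin\eta\le1$ it follows that
$$R(t)>1+(t\sin\eta)^s\ge|R(t)R(-t)|,$$
so $|R(-t)|<1$. Finally, $1/\sin\eta>2s/\pi$. $\square$

## Appendix C. Reversibility at a fixed step size

### C.1 Evaluations as reflections

Let $q=1$, $\phi=0$ and $\eta=\pi/(2s)$. Use the variables $z=(y,e)$, where $e=v-\xi(y)$. Then $\Gamma$ is the flow of a smooth field $f=(f^+,f^-)$ with $f^+(y,0)=F(y)$.

In (6), the first evaluation sets $e=0$. The others have $w_j=\frac12$, so they act as the reflection $K(y,e)=(y,-e)$. Put $\mu_j=\frac12\tan\eta\,\sin2j\eta$. Then
$$c_j-c_{j-1}=\mu_{j-1}+\mu_j,\qquad \mu_0=\mu_s=0,\qquad \sum_{j=1}^{s-1}\mu_j=\tfrac12,\qquad 0\le\mu_j\le C/s.$$
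With $\operatorname{pr}(y,e)=y$, it follows that
$$\Phi_h^{(s)}(y)=\operatorname{pr}\Psi_h(y,0),\qquad \Psi_h=S_{h\mu_{s-1}}\circ\dots\circ S_{h\mu_1},\qquad S_\mu=\Gamma_\mu\circ K\circ\Gamma_\mu.\tag{15}$$
Since $S_{-\mu}=S_\mu^{-1}$ and $\mu_{s-j}=\mu_j$, we have $\Psi_{-h}=\Psi_h^{-1}$. The recovery error therefore comes only from discarding $e$ at the end of the forward step.

### C.2 A nonlinear decoupling lemma

We state the lemma for a general field, because we apply it twice.

**Lemma C.1.** *Let $f=(f^+,f^-)$ be a smooth vector field in variables $(y,e)$, with flow $\Gamma$, and define $S_\mu$ as in (15). Let $\bar y$ solve $\dot y=f^+(y,0)$ on $[0,h]$. Put $z_0=(\bar y(0),0)$ and $z_j=(y_j,e_j)=S_{h\mu_j}(z_{j-1})$ for $1\le j\le s-1$. These points are defined for large $s$, and the following hold.*

*(a) Uniformly in $j$, $e_j=O(s^{-1})$ and $y_j=\bar y\big(2h\sum_{i\le j}\mu_i\big)+O(s^{-2})$.*

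*(b) $e_{s-1}=O(s^{-\nu})$ for every positive integer $\nu$.*

*(c) If $\bar y$ extends holomorphically near $\mathcal E_\rho$, and $f$ extends holomorphically near $\bar y(\mathcal E_\rho)\times\{0\}$, then $e_{s-1}=O(\rho^{-s})$.*

*Proof of (a).* For estimates on real orbits, multiply $f$ by a compactly supported cut-off equal to one near the curve $(\bar y,0)$. The bounds below show that, for large $s$, the orbit never reaches the region where $f$ was changed.

Now $S_\mu-K$ and its first two derivatives are uniformly $O(|\mu|)$. Since $K$ is a linear isometry and $\sum\mu_j=\frac12$, the chain rule and the discrete Gronwall inequality give the following stability property.

> **(S)** Every composition of consecutive factors of $\Psi_h$ or $\Psi_{-h}$ has first and second derivatives bounded independently of $s$.

Write $F=f^+(\cdot,0)$ and let $\mathrm{Fl}$ be its flow. The coefficient of $\mu$ in $S_\mu(z)$ is
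$$Kf(z)+f(Kz)=\big(2F(y)+O(|e|^2),\,O(|e|)\big).$$
At $e=0$, the coefficient of $\mu^2$ is $\frac12Kf'f+f'Kf+\frac12f'f$. Its first component is $(f^+)'(f+Kf)=2F'F$. Hence
$$S_\mu(y,e)=\Big(\mathrm{Fl}_{2\mu}(y)+O(|\mu|^3+\mu^2|e|+|\mu||e|^2),\ -e+O(\mu^2+|\mu||e|)\Big).$$
Gronwall's inequality for the second component gives $e_j=O(\sum\mu_i^2)=O(s^{-1})$. Each local error in the first component is then $O(s^{-3})$, and (a) follows.

*Proof of (b) and (c).* Let $\varepsilon_s=s^{-\nu}$ in case (b) and $\varepsilon_s=\rho^{-s}$ in case (c). We construct an even periodic function $Z$ with $z_j=Z((2j+1)\eta)+O(\varepsilon_s)$.

*Step 1: the function space.* Let $\mathcal B$ be the Hilbert space of real, vector-valued, $2\pi$-periodic functions with norm $\|u\|^2=\sum_k\omega_k^2|\hat u_k|^2$. Choose the weights and a number $\gamma\in(0,1)$ as follows.

- In case (b), take $\omega_k=(1+|k|)^{\nu+1}$ and $\gamma=\frac12$. Then $\mathcal B$ is the Sobolev space $H^{\nu+1}$.
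- In case (c), choose $\rho_1>\rho$ for which the hypothesis still holds. Take $\omega_k=(1+|k|)\rho_1^{|k|}$ and $\gamma=\log\rho/\log\rho_1$. Elements of $\mathcal B$ extend holomorphically to the strip $|\operatorname{Im}\theta|<\log\rho_1$ and continuously to its closure. The norm is equivalent to the $H^1$ norm on the two boundary lines.

In both cases the scalar functions form a Banach algebra. We use the standard fact that composition with a smooth map in case (b), or a holomorphic map in case (c), is a smooth operation on $\mathcal B$ near any function whose range lies in the domain of that map. In case (c) the range is taken over the closed strip.

Put $n=\lfloor\gamma s\rfloor$. By Cauchy–Schwarz,
$$\sup_{\theta\in\mathbb R}\Big|\sum_{|k|>n}\hat u_ke^{\mathrm ik\theta}\Big|\le C\varepsilon_s\|u\|.\tag{16}$$

*Step 2: a functional equation.* For an even function $Z=(Y,E)$, put $\epsilon=\frac h2\tan\eta$ and
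$$U(\theta)=\Gamma_{-\epsilon\sin\theta}Z(\theta+\eta).$$
Then $U(-\theta)=\Gamma_{\epsilon\sin\theta}Z(\theta-\eta)$. So the equation
$$U(\theta)=KU(-\theta)\tag{17}$$
says that $Z(\theta+\eta)=S_{\epsilon\sin\theta}Z(\theta-\eta)$. In terms of $U=(U^+,U^-)$, it says that the sine coefficients of $U^+$ and the cosine coefficients of $U^-$ vanish.

Write $\Gamma_\tau z=z+\tau\hat f(\tau,z)$, so that $\hat f(0,\cdot)=f$. For small $\tau$, the map $\hat f$ is smooth, and in case (c) it is holomorphic. Define
$$\mathcal N_\eta(Z)(\theta)=\tfrac h2\sin(\theta-\eta)\,\hat f\big(-\epsilon\sin(\theta-\eta),\,Z(\theta)\big).$$
Then
$$U(\theta)=\big(Z-\tan\eta\;\mathcal N_\eta(Z)\big)(\theta+\eta).\tag{18}$$
For $u=\sum_{k\ge0}(\alpha_k\cos k\theta+\beta_k\sin k\theta)$, define
$$J_su=\tan\eta\sum_{k=1}^n(\alpha_k-\beta_k\cot k\eta)(\cos k\theta-\cos k\eta),\qquad I_su=\tan\eta\sum_{k=0}^n(\alpha_k+\beta_k\tan k\eta)\cos k\theta.$$
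On even functions, set
$$\mathcal T_s(Z)=\big(\bar y(0)+J_s\mathcal N_\eta^+(Z),\ I_s\mathcal N_\eta^-(Z)\big).$$
The function $u(\cdot+\eta)$ has cosine coefficients $\alpha_k\cos k\eta+\beta_k\sin k\eta$ and sine coefficients $\beta_k\cos k\eta-\alpha_k\sin k\eta$. By (18), a fixed point of $\mathcal T_s$ therefore satisfies (17) in all Fourier modes up to $n$. It is also a cosine polynomial of degree at most $n$ with $Y(\eta)=\bar y(0)$.

*Step 3: existence of a fixed point.* For $k\le n$ we have $k\eta\le\gamma\pi/2$, so $\|I_s\|=O(s^{-1})$.

For $1\le k\le n$ we have $0\le\tan\eta\cot k\eta\le1/k$, and this multiplier tends to $1/k$ for each fixed $k$. Extended by zero for $k>n$, it therefore tends to $1/k$ uniformly in $k$. Moreover, evaluation at $\eta$ tends to evaluation at $0$ in the dual norm, because $\mathcal B\subset C^{1/2}$. Hence $J_s$ converges in operator norm to the compact operator
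$$Ju=\sum_{k\ge1}\beta_k\,\frac{1-\cos k\theta}{k},$$
which integrates the odd part of $u$ from $0$.

Let $Z_*(\theta)=\big(\bar y(\frac h2(1-\cos\theta)),0\big)$. This function lies in $\mathcal B$, and $(\eta,Z)\mapsto\mathcal N_\eta(Z)$ is smooth near $(0,Z_*)$. So, on a small ball of even functions about $Z_*$, the maps $\mathcal T_s$ converge in $C^1$ to
$$\mathcal T(Z)=\Big(\bar y(0)+\int_0^\theta\tfrac h2\sin\vartheta\,f^+(Z(\vartheta))\,\mathrm d\vartheta,\ 0\Big).$$
The function $Z_*$ is a fixed point of $\mathcal T$, and $\mathcal T'(Z_*)$ is compact. A fixed vector of $\mathcal T'(Z_*)$ has second component zero. Its first component solves a homogeneous linear ODE with zero initial value, so it vanishes too. By the Fredholm alternative, $\mathcal L=I-\mathcal T'(Z_*)$ is invertible.

On every sufficiently small closed ball about $Z_*$, the map $Z\mapsto Z-\mathcal L^{-1}(Z-\mathcal T_s(Z))$ is then a contraction into that ball for all large $s$. Thus $\mathcal T_s$ has fixed points $Z_s$ with $Z_s\to Z_*$ in $\mathcal B$.

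*Step 4: comparison with the orbit.* Take $Z=Z_s$. The residual $U(\theta)-KU(-\theta)$ contains only modes above $n$. By (18) these come from $\tan\eta\,\mathcal N_\eta(Z_s)$, and $\mathcal N_\eta(Z_s)$ is bounded in $\mathcal B$. By (16), the residual is $O(\varepsilon_s/s)$ uniformly on $\mathbb R$.

At $\theta=2j\eta$ we have $\epsilon\sin\theta=h\mu_j$, so
$$Z((2j+1)\eta)=S_{h\mu_j}Z((2j-1)\eta)+O(\varepsilon_s/s).$$
Also $U(0)=Z(\eta)$ and $U(\pm\pi)=Z(\pi-\eta)$. The residuals at $0$ and $\pi$ therefore give
$$E(\eta)=O(\varepsilon_s/s),\qquad E(\pi-\eta)=O(\varepsilon_s/s).$$
In particular $Z(\eta)=z_0+O(\varepsilon_s/s)$. Summing the $s$ errors by (S) gives $z_{s-1}=Z(\pi-\eta)+O(\varepsilon_s)$. Hence $e_{s-1}=O(\varepsilon_s)$. $\square$

### C.3 Proof of Theorem 3.2(i)–(iii)

Part (i) is Lemma C.1(a) with $j=s-1$. For the other parts, let $\varepsilon_s$ be as above and write $\Psi_h(y,0)=(y_*,e_*)$. Lemma C.1 gives $e_*=O(\varepsilon_s)$.

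By (S), the backward orbit from $(y_*,0)$ stays within $O(|e_*|)$ of the forward orbit, so it is defined for large $s$. Since $\Psi_{-h}(y_*,e_*)=(y,0)$, Taylor's theorem and (S) give
$$D_s=\operatorname{pr}\Psi_{-h}(y_*,0)-\operatorname{pr}\Psi_{-h}(y_*,e_*)=-Me_*+O(|e_*|^2),\tag{19}$$
where $M=\partial_e(\operatorname{pr}\Psi_{-h})(y_*,e_*)$.

To bound $M$, consider the cotangent lift
$$\tilde f(z,p)=\big(f(z),\,-f'(z)^Tp\big),\qquad p=(p_y,p_e),$$
with the reflection $(z,p)\mapsto(Kz,Kp)$. This has the form required by Lemma C.1, with unreflected variables $(y,p_y)$ and reflected variables $(e,p_e)$. The reduced equation is
$$\dot y=F(y),\qquad \dot p_y=-F'(y)^Tp_y.$$
It is linear in $p_y$, so its solution exists on $[0,h]$. Under the hypotheses of (iii), the solution extends holomorphically to a simply connected neighbourhood of $\mathcal E_\rho$, and $\tilde f$ is holomorphic for $y\in\Omega_{\mathbb C}$.

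The flow of $\tilde f$ and the reflection are the cotangent lifts of $\Gamma$ and $K$. So the composition (15) for $\tilde f$ is
$$(z,p)\mapsto\big(\Psi_h(z),\,\Psi_h'(z)^{-T}p\big).$$
Start it from $z=(y,0)$ and $p=(p_y,0)$. Since $\Psi_h'(y,0)^{-1}=\Psi_{-h}'(y_*,e_*)$, the final value of $p_e$ is $M^Tp_y$. Applying Lemma C.1 with $p_y$ ranging over a basis gives $M=O(\varepsilon_s)$.

By (19), $D_s=O(\varepsilon_s^2)$. This proves (ii) and (iii). $\square$

## Appendix D. Reconstruction for SDEs

We prove Corollary 3.4. The flow $\Gamma$ is complete on $\mathcal M\times\mathfrak g$ or $T\mathcal M$, so $\Phi_x(y)$ is smooth on $\mathbb R^{d+1}\times\mathcal M$. Apply Theorem 3.1(ii) along each line through $x=0$. Taylor's theorem and compactness give
$$|\Phi_{-x}(\Phi_x(y))-y|\le C|x|^{2s},\qquad |x|\le1,\quad y\in\mathcal M.\tag{20}$$

Replace each $\Delta_k$ by $\Delta_k\mathbf 1_{|\Delta_k|\le1}$. This alters the paths with probability $O(h^\nu)$ for every $\nu$, which is negligible because $\mathcal M$ is bounded. The new increments are independent. By the symmetry of $W$ they satisfy $|\mathbb E\Delta_k|\le h$, and also $\mathbb E|\Delta_k|^2\le Ch$.

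Extend $\Phi_x-\mathrm{id}$ to a smooth function on $\mathbb R^{d+1}\times\mathbb R^D$ that vanishes at $x=0$ and has fixed compact support in $y$. Let $\Theta_{n,k}=\Phi_{-\Delta_n}\circ\dots\circ\Phi_{-\Delta_{k-1}}$, and let $L_{n,k}$ be its Lipschitz constant on a ball containing $\mathcal M$. Telescoping and (20) give
$$|\tilde y_n-y_n|\le\sum_{k=n}^{N-1}\big|\Theta_{n,k}\big(\Phi_{-\Delta_k}(\Phi_{\Delta_k}(y_k))\big)-\Theta_{n,k}(y_k)\big|\le C\sum_{k=n}^{N-1}L_{n,k}|\Delta_k|^{2s}.$$
Here $L_{n,k}$ is independent of $\Delta_k$, and $\||\Delta_k|^{2s}\|_{L^p}=O(h^s)$. It remains to bound $\|L_{n,k}\|_{L^p}$ uniformly. We may assume $p>\max(D,2)$.

Fix a starting point and apply the factors of $\Theta_{n,k}$ one at a time. Let $J$ and $H$ be the first and second derivatives of the composition so far. By the chain rule, $\zeta=(J,J\otimes J,H)$ is updated by
$$\zeta\mapsto\zeta+G(z,\Delta)\zeta.$$
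Here $z$ is the current point and $\Delta$ is independent of $(z,\zeta)$. The matrix $G$ is smooth, is compactly supported in $z$, and satisfies $G(z,0)=0$. Hence $G$ is bounded for $|\Delta|\le1$, and $|\mathbb EG(z,\Delta)|+\mathbb E|G(z,\Delta)|^2\le Ch$ uniformly in $z$. The inequality
$$|\zeta+G\zeta|^p\le|\zeta|^p+p|\zeta|^{p-2}\langle\zeta,G\zeta\rangle+C|G|^2|\zeta|^p$$
then shows that each update multiplies $\mathbb E|\zeta|^p$ by at most $1+Ch$.

There are at most $T/h$ updates. So $\Theta_{n,k}'$ and $\Theta_{n,k}''$ have $p$th moments bounded uniformly in $n$, $k$, $h$ and the starting point. Integrating over the ball and applying Morrey's inequality to $\Theta'_{n,k}$ gives $\mathbb EL_{n,k}^p\le C$. Summing the at most $T/h$ terms completes the proof. $\square$
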